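# Phylogenetic mixtures: Unmixing with a bounded number of sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a phylogenetic mixture, different sites of an alignment of $n$ taxa evolve on different trees or under different rate matrices. We show that the sites can be sorted into their classes from a number of sites that does not grow with $n$, and hence long before any of the trees can be reconstructed. For arbitrary trees with bounded branch lengths and unknown reversible rate matrices, $O(\log(1/\varepsilon)+\log\log k)$ sites per class suffice to sort $k$ sites without error when the classes are $\varepsilon$-separated. Both terms are necessary. The trees may be similar, there may be $\exp(n^c)$ classes, and a version of the result holds for continuous mixtures.

For $\Theta$ randomly labelled trees with rate matrix $Q$ and branch lengths at most $g$, we locate the threshold in the large-tree limit up to an additive constant. It is $\log_\tau(\log\Theta\cdot\log\log\Theta)$ sites per class, where $\tau=\operatorname{tr}e^{6gQ}$.

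## 1. Introduction

A sequence alignment has one row for each of $n$ taxa and one column for each of $k$ sites. The law of a column is usually specified by two objects:

- *A phylogeny.* This is a binary tree with branch lengths, whose leaves are the taxa.
- *A rate matrix.* It drives a Markov process of substitutions along the branches.

Both objects change along a genome, through recombination, gene tree discordance and variation in selective pressure. The columns then come from a mixture, and the following problem arises.

- *Unmixing.* Given only the alignment, decide which sites evolved under the same model.

Mossel and Roch [14] discovered that large trees make this possible. They considered a fixed number of trees, labelled independently and uniformly at random, with a known rate matrix. From polynomially many sites they find pairs of nearby leaves in each tree, and they classify a site by its behaviour on those pairs. The trees are then reconstructed one class at a time. They left open the treatment of mixtures of similar trees.

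Any method that starts by finding nearby leaves needs order $\log n$ sites (Remark 2.3). It is natural to expect the same of unmixing itself, since a site is informative about its tree only through such leaves. We show that this is false. *The sequence length needed for unmixing does not depend on the number of taxa.*

Our results require no randomness in the trees and no knowledge of the rate matrices or the number of classes. They apply to trees that differ by $\alpha n$ rearrangements, for any fixed $\alpha>0$. For such mixtures, reconstruction reduces to the unmixed case with no further demand on the sequence length. We also prove matching lower bounds, and we determine the threshold for randomly labelled trees to within a bounded number of sites.

### 1.1. Related work

Steel and Székely [17] showed that one site distinguishes two *known* random trees. Roch and Sly [16] obtained bounds in terms of a combinatorial distance, for symmetric models with short, discretized branches. For unknown trees, the closest results are [14] and its companion [15] on rates across sites. Both use polynomially many sites. Generic identifiability of mixtures whose trees share some structure is proved in [8, 18], without sequence-length bounds.

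That testing can be cheaper than learning is known in other settings. Examples include two-sample tests for covariance matrices [12], tests against a known tree-structured Ising model [7], and detection of correlation between unlabelled databases [4]. In those problems the grouping of the samples is given, whereas here it is the unknown.

Our statistics are squared multi-site linkage disequilibria. The connection between the two-site version and shared genealogy is classical [13], and comparisons of pairs of sites are used to detect recombination [3]. The gain here comes from using exponentially many subsets of a small set of sites.

We borrow the resampling description of substitutions from [14] and the count of close pairs from [17]. Lemma 3.3 is a variant of known concentration bounds for Markov trees [9]. The last step of Lemma 3.5 is a case of Finner's inequality [6].

## 2. Definitions and results

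### 2.1. Basic definitions

Fix $r\ge2$, $0<f\le g<\infty$ and $\kappa\ge1$. The letters $C,c$ denote positive constants that depend only on these four parameters and may change from line to line. Let $X=[n]$ with $n\ge4$, and let $k\ge2$.

**Definition 2.1 (Site model).** A *phylogeny* $T$ is an unrooted binary tree with leaves labelled by $X$ and edge lengths in $[f,g]$. We write $d_T$ for its path metric and $h_T$ for its graph metric. A *site model* is a pair $M=(T,Q)$, where $Q$ is a reversible $r\times r$ rate matrix with off-diagonal entries in $[1/\kappa,\kappa]$.

A *site* $s\in[r]^X$ is generated as follows. Draw the state at an internal vertex from the stationary law $\pi$ of $Q$. Apply $e^{tQ}$ along each edge of length $t$, moving away from that vertex, and record the states of the leaves.

Every GTR matrix is covered for some $\kappa$. An *alignment* consists of independent sites $s^1,\dots,s^k$ with arbitrary unknown models $M_i=(T_i,Q_i)$. If the models are random, we condition on them. We abbreviate $d_{T_i}$ and $h_{T_i}$ to $d_i$ and $h_i$.

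**Definition 2.2 (Separation).** For a nonempty proper subset $U\subset[r]$, let
$$q^U_M(a,b)=\operatorname{Cov}_M\big(\mathbf 1\{s_a\in U\},\mathbf 1\{s_b\in U\}\big).$$
For $M=(T,Q)$, $M'=(T',Q')$ and $0<R\le\infty$, set
$$D_R(M,M')=\frac1n\sum_{a\in X}\ \max_{U,\,b}\ \big|q^U_M(a,b)-q^U_{M'}(a,b)\big|,$$
where $b$ ranges over the leaves with $\min\{d_T(a,b),d_{T'}(a,b)\}\le R$. We write $D=D_\infty$, which is a pseudometric.

Thus $D_R$ is at least of order $\varepsilon$ when $\varepsilon n$ leaves see a fixed change in their correlation with some nearby leaf. By (2) below, $D-e^{-R/\kappa}\le D_R\le D$.

The *TBR distance* between two trees is the least number of tree bisection and reconnection moves that transform one topology into the other. A move deletes an edge and rejoins the two parts by a new edge.

### 2.2. Main results

Given $R\ge1$ and $\varepsilon,\delta\in(0,1/2]$, put
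$$K=R+\log(1/\varepsilon)+\log\log(k/\delta).$$

#### Comparing sites

Our first theorem assumes no mixture structure.

**Theorem 1 (Site comparison).** *There is a constant $C$ such that the following holds with*
$$\ell=\lceil e^{CR}K\rceil,\qquad \eta=e^{-CRK},\qquad n\ge 1/\eta .$$
*An algorithm, given the alignment and $R,\varepsilon,\delta$, returns in time $k^{O(\ell)}n$ a graph on $[k]$. With probability at least $1-\delta$, for all $i\ne j$:*

1. *If $D(M_i,M_j)\le\eta$, then $i$ and $j$ are adjacent.*
2. *If $D_R(M_i,M_j)\ge\varepsilon$, and each of $i,j$ has at least $\ell$ other sites within $D$-distance $\eta$, then $i$ and $j$ are not adjacent.*

For fixed $R$, we have $\ell=O(\log(1/\varepsilon)+\log\log(k/\delta))$. The condition on $n$ then allows $\varepsilon=n^{-c}$ and $k=1/\delta=\exp(n^c)$.

**Remark 2.1 (Continuous mixtures).** Suppose that all sites share one tree and that their rate matrices are arbitrary. This includes bounded rates across sites and site-specific profiles. Duhamel's formula and exponential mixing give $D((T,Q),(T,Q'))\le C\|Q-Q'\|$, so the models can be covered by $(C/\eta)^{r^2}$ sets of diameter $\eta$. For fixed $R$, all but $(\varepsilon^{-1}\log(k/\delta))^{O(1)}$ sites therefore have the $\ell$ neighbours required in part 2.

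#### Exact unmixing

An *$(R,\varepsilon)$-separated mixture* is an alignment whose sites are partitioned into classes, with $M_i=M_j$ inside a class and $D_R(M_i,M_j)\ge\varepsilon$ between classes.

**Theorem 2 (Exact unmixing).** *The classes of an $(R,\varepsilon)$-separated mixture can be recovered exactly, with probability at least $1-\delta$, in each of the following cases.*

1. *Every class has at least $e^{CR}K$ sites, and $\log n\ge CRK$.*
2. *Every class has at least $\nu k$ sites for a given $\nu>0$. With $K'=K+\log(1/\nu)$, we have $k\ge e^{CR}\nu^{-2}K'$ and $\log n\ge C(R+\log(1/\nu))K'$.*

*In the second case, $O(n^2k^5K')$ arithmetic operations suffice.*

**Corollary 1 (Similar trees).** *For each $\alpha\in(0,1]$ there is $C_\alpha\le(2/\alpha)^C$ with the following property. Suppose that each class has one model, and that the trees of different classes are at TBR distance at least $\alpha n$. If every class has at least $C_\alpha\log\log(k/\delta)$ sites and $n\ge(\log(k/\delta))^{C_\alpha}$, then the classes can be recovered exactly with probability at least $1-\delta$.*

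*Two phylogenies labelled independently and uniformly at random are at TBR distance at least $n/4$, except with probability $\exp(-\Omega(n\log n))$.*

**Remark 2.2 (Reconstruction).** Fix $\alpha$ and $\delta$, and draw the class of each site independently, with probabilities bounded below. Theorem 2(2), through Lemma 3.8, unmixes in polynomial time for all large $n$ and all $k_0\le k\le\exp(n^c)$, where $k_0$ and $c$ do not depend on $n$. Any reconstruction method for a single tree can then be run on each class, with its guarantees unchanged. This covers the model of [14].

**Remark 2.3 (Nearby leaves cannot be found).** Label a phylogeny uniformly at random. A fixed list of $\lceil n/10\rceil$ disjoint pairs consists only of pairs at distance at most $R$ with probability at most $(2^{R/f+1}/n)^{n/10}$, for large $n$. There are only $r^{nk}$ alignments. Hence, when $k=o(\log n)$, no estimator produces such a list with nonvanishing probability. Corollary 1 operates well inside this range.

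#### The sharp threshold

Fix a known rate matrix $Q$. Take $\Theta$ arbitrary phylogenies, and relabel each one independently and uniformly at random, as in [14]. Generate $\ell$ sites on each, and shuffle the $k=\Theta\ell$ columns. Let $\operatorname{err}(n,\Theta,\ell)$ be the minimax probability of failing to recover the partition of the columns, where the maximum is over the initial phylogenies. Define
$$\tau=\operatorname{tr}e^{6gQ}>1,\qquad \ell^*(\Theta)=\log_\tau(\log\Theta\cdot\log\log\Theta).$$

**Theorem 3 (Sharp threshold).** *For every $\delta>0$ there is $C_\delta$ such that, for all sufficiently large $\Theta$,*
$$\limsup_{n\to\infty}\operatorname{err}(n,\Theta,\ell)\le\delta\qquad\text{if }\ \ell\ge\ell^*(\Theta)+C_\delta,$$
$$\liminf_{n\to\infty}\operatorname{err}(n,\Theta,\ell)\ge1-\delta\qquad\text{if }\ 2\le\ell\le\ell^*(\Theta)-C_\delta .$$

In particular, the term $\log\log k$ in Theorem 2(1) is necessary. So is the term $\log(1/\varepsilon)$.

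**Theorem 4 (Small separation).** *Fix $Q$ and $R\ge3g$. For $\varepsilon\le c$ and $n\ge1/\varepsilon$, there is a random pair of phylogenies $T,T'$ that always satisfies $D_R((T,Q),(T',Q))\ge\varepsilon$ and has the following property. For $k\le c\log(1/\varepsilon)$ and every assignment of the sites to $T$ and $T'$, the law of the alignment is within $\varepsilon^{1/4}$ in total variation of its law when all sites evolve on $T$.*

### 2.3. Proof overview

#### Clustering statistic

Fix $U$, and write $q_i=q^U_{M_i}$. Let $\sigma^i_a$ be the indicator $\mathbf 1\{s^i_a\in U\}$ minus its expectation. Let $\hat\sigma^i_a$ be the same indicator minus its empirical mean over the leaves. For a set $S$ of sites, put
$$\sigma^S_a=\prod_{i\in S}\sigma^i_a,\qquad Z_S=\frac1{\sqrt n}\sum_{a\in X}\sigma^S_a .$$
Define $\hat Z_S$ in the same way from $\hat\sigma$. Since the sites are independent,
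$$V_S:=\mathbb E Z_S^2=\frac1n\sum_{a,b\in X}\ \prod_{i\in S}q_i(a,b).$$
So $V_S$ measures the extent to which the *same* pairs of leaves are close at all the sites of $S$. It can be estimated without knowing which pairs those are.

A single $Z_S^2$ is a poor estimate, because its fluctuations are of the same order as its mean. However, a small set of sites has exponentially many subsets, and for large $n$ their statistics are nearly independent. For disjoint sets of sites $J,A$ with $|J|=2$, and an integer $m$, define
$$W(J,A)=\operatorname*{avg}_{S\subseteq A,\ |S|=m}\hat Z_{J\cup S}^2,\qquad V(J,A)=\operatorname*{avg}_{S\subseteq A,\ |S|=m}V_{J\cup S}.\tag{1}$$

#### High-level construction

> *(Step 1)* We show that $W$ estimates $V$ with an error that is exponentially small in $m$, except with a probability that is doubly exponentially small (Lemma 3.6).

The sites may evolve on unrelated trees, and the correlations within one site need not be summable. We multiply a bounded number of sites together, which restores summability for every choice of branch lengths.

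> *(Step 2)* We compare sites $i$ and $j$ through a signed sum of four values of $W$. Its target vanishes if $M_i=M_j$. For suitable reference sites, it is a weighted sum of the squares $(q_i-q_j)^2$ (Lemma 4.1).

> *(Step 3)* For fixed $k$, we show that the statistics converge to independent Gaussians, and we identify the limiting likelihood ratio (Section 5). Theorem 3 follows by a Gaussian computation.

## 3. Main lemmas

### 3.1. Useful lemmas

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, with $p\ge2$. By the Azuma–Hoeffding inequality, a mean-zero martingale with increments bounded by $c_1,c_2,\dots$ has $L^p$ norm at most $C\sqrt p\,(\sum_t c_t^2)^{1/2}$.

**Lemma 3.1 (Laurent–Massart [10], Lemma 1).** *Let $G_t$ be independent standard Gaussians, let $c_t\ge0$, and let $Y=\sum_tc_t(G_t^2-1)$. For $x>0$,*
$$\mathbb P\big[Y\ge2\|c\|_2\sqrt x+2\|c\|_\infty x\big]\le e^{-x},\qquad \mathbb P\big[Y\le-2\|c\|_2\sqrt x\big]\le e^{-x}.$$

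We use two facts about binary trees.

**Claim (Representative quartets [5]).** *For each internal edge, choose a nearest leaf in graph distance in each of the four adjacent subtrees, breaking ties by label. No other binary tree on the same leaves displays all the resulting quartets.*

**Claim (Agreement forests [1]).** *Suppose that $X$ is partitioned into $N$ parts such that $T$ and $T'$ induce the same topology on each part, and the subtrees spanned by the parts are vertex-disjoint in both trees. Then their TBR distance is at most $N-1$.*

### 3.2. Mixing

Set $\beta=e^{-f/\kappa}$, and root every tree at an internal vertex.

**Lemma 3.2 (Percolation).** *A site can be generated as follows. Each edge is independently* open *with probability $\beta$, and* closed *otherwise. Along an open edge, a stochastic matrix that preserves $\pi$ is applied. Along a closed edge, the new state is drawn afresh from $\pi$. In particular, given the open edges, distinct open clusters are independent and every state has law $\pi$.*

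*Proof.* Let $\Pi$ be the matrix with all rows equal to $\pi$. Then $Q'=Q-\kappa^{-1}(\Pi-I)$ is a reversible rate matrix, and $Q'\Pi=\Pi Q'=0$. Hence
$$e^{tQ}=e^{-t/\kappa}e^{tQ'}+(1-e^{-t/\kappa})\Pi .$$
For $t\ge f$, the first weight is at most $\beta$. ∎

Let $z_0\equiv1,z_1,\dots,z_{r-1}$ be an orthonormal eigenbasis of $Q$ in $L^2(\pi)$, with eigenvalues $\Lambda_0=0,\Lambda_1,\dots,\Lambda_{r-1}$. The decomposition above and Gershgorin's theorem give $-2r\kappa\le\Lambda_t\le-1/\kappa$ for $t\ge1$. Reversibility gives $\min_x\pi_x\ge1/(r\kappa^2)$. Since
$$q^U_M(a,b)=\sum_{t\ge1}\langle\mathbf 1_U,z_t\rangle_\pi^2\,e^{\Lambda_td_T(a,b)},$$
we obtain
$$c\,e^{-2r\kappa d_T(a,b)}\le q_M^U(a,b)\le e^{-d_T(a,b)/\kappa}\le\beta^{h_T(a,b)}.\tag{2}$$

At most $2^t$ leaves lie within $t$ edges of a given leaf. Therefore, for $t\ge0$,
$$\sum_{b:\,h_T(a,b)\ge t}8^{-h_T(a,b)}\le2\cdot4^{-t}.\tag{3}$$
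Let $\gamma=\frac14\min\{1,\log_2(1/\beta)\}$. Splitting at graph distance $\frac12\log_2n$ gives
$$\sum_b\beta^{h_T(a,b)}\le2n^{1-2\gamma}.\tag{4}$$

Fix an integer $m_0$ with $\beta^{m_0/2}\le1/8$ and $m_0\gamma\ge1$. By the arithmetic–geometric mean inequality, every set $S$ of at least $m_0$ sites satisfies
$$\prod_{i\in S}\beta^{h_i(a,b)}\le\operatorname*{avg}_{i\in S}8^{-h_i(a,b)}.\tag{5}$$

**Lemma 3.3 (One site).** *If $F:[r]^X\to\mathbb R$ changes by at most $\lambda$ when one coordinate changes, then*
$$\|F(s)-\mathbb EF(s)\|_p\le C\lambda\sqrt p\,n^{1-\gamma}.$$

*Proof.* Reveal the states of the vertices one at a time, parents before children. Couple two continuations that differ in the state at $v$, using the same open edges and the same fresh draws. They can disagree only at leaves joined to $v$ by a descending open path. So the Doob martingale increment at $v$ is at most $\lambda I_v$, where $I_v=\sum_{a\text{ below }v}\beta^{h_T(v,a)}$.

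Summing over the common ancestors of each pair of leaves and using (4),
$$\sum_vI_v^2\le\frac1{1-\beta^2}\sum_{a,b}\beta^{h_T(a,b)}\le Cn^{2-2\gamma}.$$
Apply the Azuma–Hoeffding inequality. ∎

**Lemma 3.4 (Mixed moments).** *Let $x_1,\dots,x_N$ be leaves, not necessarily distinct, with $N\ge2$. Put $\rho_u=\min_{u'\ne u}h_T(x_u,x_{u'})$. If the functions $\chi_u:[r]\to[-1,1]$ have mean zero under $\pi$, then*
$$\Big|\mathbb E\prod_u\chi_u(s_{x_u})\Big|\le C^N\prod_u\beta^{\rho_u/2}.$$

*Proof.* Given the open edges, the expectation vanishes unless every $x_u$ shares its cluster with some $x_{u'}$, $u'\neq u$. Let $\mathcal S$ be the subtree spanned by the points, and put $t_u=\lfloor\rho_u/2\rfloor$. For each $u$, there must then be an open path in $\mathcal S$ with $t_u$ edges starting at $x_u$.

The number of candidate paths is at most $1+b_u\le 2^{b_u}$, where $b_u$ counts the branching vertices of $\mathcal S$ at distance less than $t_u$ from $x_u$. We have $t_u+t_{u'}\le h_T(x_u,x_{u'})$. Hence different indices use disjoint sets of edges and count disjoint sets of branching vertices. The events are therefore independent, and $\sum_ub_u\le N$. Their joint probability is at most $2^N\prod_u\beta^{t_u}$. ∎

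### 3.3. Large-tree concentration

**Lemma 3.5 (Quadratic forms).** *Let $G$ be a set of $m_0$ sites, and put $w(a,b)=\max_{i\in G}8^{-h_i(a,b)}$. For every real matrix $B$, with Frobenius norm $\|B\|_F$,*
$$\Big\|\sum_{a,b}B(a,b)\,\sigma^G_a\sigma^G_b\Big\|_p\le Cp^2\Big(\|B\|_F+\sum_{a,b}|B(a,b)|\,w(a,b)\Big).$$

*Proof.* We may assume that $p$ is an even integer. Apply Lemma 3.4 at each site of $G$. By the choice of $m_0$,
$$\Big|\mathbb E\prod_{u=1}^{2p}\sigma^G_{x_u}\Big|\le C^p\prod_{u=1}^{2p}\max_{u'\ne u}w(x_u,x_{u'}).$$
The $p$th moment is thus at most
$$C^p\sum_\phi\ \sum_{x\in X^{2p}}\ \prod_{t=1}^p|B(x_{2t-1},x_{2t})|\prod_{u=1}^{2p}w(x_u,x_{\phi(u)}),\tag{6}$$
where $\phi$ runs over the at most $(2p)^{2p}$ maps of $[2p]$ to itself without fixed points.

Fix $\phi$. The graph with edges $\{u,\phi(u)\}$ has no isolated vertex. It therefore contains a spanning forest of stars, each with at least two vertices. Since $w\le1$, we may discard the factors $w$ outside this forest. A star with vertex set $\{2t-1,2t\}$ contributes the factor $\sum|B|w$. Remove all such stars.

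By (3), the symmetric matrix $w/(2m_0)$ has row sums at most one. It is dominated entrywise by a doubly stochastic matrix, and hence by a convex combination of permutation matrices. At a cost of $(2m_0)^{2p}$, we may thus replace each remaining $w$ by a permutation matrix. This leaves one free variable for each star.

The sum now has the form $\sum_y\prod_tB_t(y)$. Each $B_t\ge0$ depends on one or two of the variables, and has $\ell^2$ norm at most $\|B\|_F$ in them. Every variable occurs in at least two factors, because of the stars that we removed. The Cauchy–Schwarz inequality and $\ell^\infty\le\ell^2$ give
$$\sum_{y_1}\ \prod_{t:\,B_t\text{ involves }y_1}B_t\ \le\prod_{t:\,B_t\text{ involves }y_1}\Big(\sum_{y_1}B_t^2\Big)^{1/2}.$$
This step preserves the $\ell^2$ norms of the factors and the occurrences of the other variables. Eliminating the variables in turn bounds the sum by $\prod_t\|B\|_F$. Substitute into (6). ∎

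**Lemma 3.6 (Concentration of $W$).** *There is a constant $C_1$ such that the following holds for $|A|\ge m\ge2m_0$ and $u\ge2$. Except with probability $e^{-u}$,*
$$|W(J,A)-V(J,A)|\le u^{C_1}\Big[\Big(\frac m{|A|}\Big)^{(m-m_0)/2}+4^mn^{-\gamma/2}\Big].$$

*Proof.* It suffices to bound $\|W-V\|_p$ by $Cp^C$ times the bracket, and then apply Markov's inequality with $p=u$. We first treat (1) with $Z$ in place of $\hat Z$. That statistic has mean $V(J,A)$.

A uniform $m$-subset of $A$ is the union of a uniform $m_0$-subset $G$ and a uniform $(m-m_0)$-subset $S$ of $A\setminus G$. By Minkowski's inequality, we may fix $G$. The statistic becomes
$$\frac1n\sum_{a,b}B(a,b)\,\sigma_a^G\sigma_b^G,\qquad B(a,b)=\operatorname*{avg}_S\ \sigma_a^{J\cup S}\sigma_b^{J\cup S}.$$
Here $|B|\le1$, and $B$ is independent of the sites in $G$. Put $t=\frac\gamma2\log_2n$. Call $(a,b)$ *near* if $h_i(a,b)\le t$ for some $i\in G$, and *far* otherwise.

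*Near pairs.* Fix $S$. Each leaf has at most $m_0n^{\gamma/2}$ near partners. So the sum over near pairs changes by at most $Cn^{\gamma/2}$ when one state at one site changes. Reveal the $m+2$ sites in turn, and apply Lemma 3.3 to each martingale difference. After division by $n$, the centred sum has norm at most $Cm\sqrt p\,n^{-\gamma/2}$. The same bound holds after averaging over $S$.

*Far pairs.* By (3), $\sum_{\text{far}}|B|w\le Cn^{1-\gamma}$. Moreover,
$$\|B\|_F^2\le\operatorname*{avg}_{S,S'}\Big(\sum_a\sigma_a^S\sigma_a^{S'}\Big)^2 .$$
The terms with $S=S'$ are at most $n^2$, and their total weight is
$$\binom{|A|-m_0}{m-m_0}^{-1}\le\Big(\frac m{|A|}\Big)^{m-m_0}.$$
If $S\ne S'$, condition on everything except one site of $S\triangle S'$. The inner sum then has mean zero, and Lemma 3.3 bounds its norm by $C\sqrt p\,n^{1-\gamma}$. Hence
$$\big\|\,\|B\|_F\,\big\|_p\le n\,(m/|A|)^{(m-m_0)/2}+C\sqrt p\,n^{1-\gamma}.$$
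Apply Lemma 3.5 to the restriction of $B$ to far pairs, conditionally on the sites outside $G$. After division by $n$, the sum over far pairs has norm at most
$$Cp^3\big[(m/|A|)^{(m-m_0)/2}+n^{-\gamma}\big].$$
Centring at most doubles this bound.

*Empirical centring.* We have $\hat\sigma^i_a=\sigma^i_a-\mu_i$, where $\mu_i=n^{-1}\sum_a\sigma^i_a$. Here $|\mu_i|\le1$, and $\|\mu_i\|_p\le C\sqrt p\,n^{-\gamma}$ by Lemma 3.3. For a set $I$ of $m+2$ sites,
$$\hat Z_I-Z_I=\sum_{I'\subsetneq I}Z_{I'}\prod_{i\in I\setminus I'}(-\mu_i),$$
and the factors in each term are independent.

If $|I'|\ge m_0$, choose $G\subseteq I'$ and apply Lemma 3.5 conditionally, with a matrix whose entries are bounded by one. This gives $\|Z_{I'}\|_p\le Cp$, and the term contains at least one $\mu_i$. If $|I'|<m_0$, then $|Z_{I'}|\le\sqrt n$, and the term contains at least $m_0\ge1/\gamma$ of the $\mu_i$. In both cases its norm is at most $Cp^Cn^{-\gamma}$.

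Thus $\|\hat Z_I-Z_I\|_p\le C2^mp^Cn^{-\gamma}$. Since also $\|Z_I\|_{2p}\le Cp$, we conclude that $\|\hat Z_I^2-Z_I^2\|_p\le C4^mp^Cn^{-\gamma}$. ∎

### 3.4. Combinatorial properties

**Lemma 3.7 (Close pairs; cf. [17]).** *Every phylogeny has at least $n/4$ unordered pairs of distinct leaves that are within three edges of each other.*

*Proof.* Suppose that there are $N$ cherries. Then $n-2N$ internal vertices are adjacent to exactly one leaf, and these vertices form at most $2N-3$ chains. Consecutive vertices of a chain carry leaves that are three edges apart. So there are at least $\max\{N,n-3N\}\ge n/4$ pairs. ∎

**Lemma 3.8 (Rearrangements give separation).** *If $T$ and $T'$ are at TBR distance at least $\alpha n$, then*
$$D_R\big((T,Q),(T',Q')\big)\ge(\alpha/2)^C\qquad\text{for }R=C\log(2/\alpha),$$
*whatever the branch lengths and the rate matrices.*

*Proof.* Consider the symmetric matrix $\big(\operatorname{Cov}(\mathbf 1\{s_a=x\},\mathbf 1\{s_b=y\})\big)_{x,y<r}$. By polarization, its entries are fixed linear combinations of the $q^U(a,b)$. Its determinant is $e^{d_T(a,b)\operatorname{tr}Q}\prod_x\pi_x$. For $a\ne b$, let $\tilde d(a,b)$ be minus the logarithm of this determinant. This version of the log-det distance is a path metric on $T$, with edge lengths in a fixed interval $[f_0,g_0]\subset(0,\infty)$. Define $\tilde d'$ on $T'$ in the same way.

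Put
$$N=\lceil32/\alpha\rceil,\qquad R_0=3g_0(2\log_2N+3),\qquad R_1=2R_0+2f_0.$$
Call a leaf $a$ *bad* if some $b\ne a$ has $\min\{\tilde d,\tilde d'\}(a,b)\le R_1$ and $|\tilde d-\tilde d'|(a,b)\ge f_0/4$. For such a pair, the two determinants differ by at least $ce^{-R_1}$, and hence so do the values of some $q^U$. With $R=CR_1$, this gives
$$D_R\ge ce^{-R_1}\cdot\#\{\text{bad leaves}\}/n .$$
It remains to show that there are at least $c\alpha^2n$ bad leaves. We will use a consequence of the four-point condition: if four leaves are not bad and have diameter at most $R_1$ in one of the metrics, then they have the same topology in both trees.

In $T$, repeatedly mark a lowest vertex whose remaining subtree has more than $N$ vertices, and set that subtree aside. Then close the marked set under most recent common ancestors, which at most doubles it. At most $4n/N$ vertices are marked. Removing them from $T$ leaves at most $12n/N+1$ components, each with at most $N$ vertices and at most two marked neighbours. Call the leaf set of a component a *good block* if it contains no bad leaf.

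Let $B$ be a good block. The subtree spanned by $B$ has at most two vertices of degree two, so each edge of the induced topology $T|_B$ has $\tilde d$-length at most $3g_0$. A rooted binary tree with at most $N$ leaves has a leaf at depth at most $\log_2N$. Hence the representative quartets of $T|_B$ have diameter at most $R_0$. They are displayed by $T'$, and so $T'|_B=T|_B$. For the same reason, each edge of $T|_B$ lies on a path of $\tilde d$-length at most $R_0$ between two leaves of $B$.

Suppose that the subtrees of $T'$ spanned by two good blocks meet. Since $T'$ is binary, they share an edge. This edge lies on a $T'$-path between two leaves $a_1,b_1$ of the first block, and on a $T'$-path between two leaves $a_2,b_2$ of the second, each of $\tilde d'$-length at most $R_0+f_0$. The four leaves thus have $\tilde d'$-diameter at most $R_1$. Their topology is $a_1b_1|a_2b_2$ in $T$ but not in $T'$, a contradiction.

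The good blocks, together with all other leaves as singletons, therefore form an agreement forest. This yields $\alpha n\le16n/N+N\cdot\#\{\text{bad leaves}\}$, as required. ∎

## 4. Constructing the clustering statistic from data

### 4.1. Clustering algorithm

For distinct sites $i,j,i',j'$, and a set $A$ containing none of them, define
$$\hat\Gamma=W(\{i,i'\},A)-W(\{j,i'\},A)-W(\{i,j'\},A)+W(\{j,j'\},A).$$
The algorithm has an integer parameter $m\ge2m_0$ and a threshold. It comes in two versions. In the *exhaustive version*, $A$ ranges over all sets of a given size $L$. In the *fast version*, $A=[k]\setminus\{i,j,i',j'\}$.

1. (*Centring*) For each $U$, compute the variables $\hat\sigma^i_a$.
2. (*Comparison*) Compute $\hat\Gamma$ for all choices of $U,i,j,i',j'$ and $A$.
3. (*Output*) Join $i$ and $j$ unless one of their values of $\hat\Gamma$ exceeds the threshold.

### 4.2. Analysis of the clustering algorithm

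Let $\Gamma$ be defined like $\hat\Gamma$, with $V$ in place of $W$. Then
$$\Gamma=\frac1n\sum_{a,b}\big[(q_i-q_j)(q_{i'}-q_{j'})\,e_A\big](a,b),\qquad e_A=\operatorname*{avg}_{S\subseteq A,\ |S|=m}\ \prod_{l\in S}q_l .$$
By (2), (3) and (5), we have $e_A\ge0$ and $\sum_be_A(a,b)\le2$. Let $\underline q=ce^{-2r\kappa R}\le1$ be the lower bound in (2) at distance $R$, and put
$$\Delta=2^{-r-1}\varepsilon^2\,\underline q^{\,m}.$$

**Lemma 4.1 (Separation).**

1. *We always have $|\Gamma|\le2D(M_i,M_j)$.*
2. *Suppose that $D_R(M_i,M_j)\ge\varepsilon$. Then the following holds for some $U$, possibly after exchanging $i$ and $j$. Assume that $D(M_i,M_{i'})\le\eta$ and $D(M_j,M_{j'})\le\eta$. Assume also that at least a fraction $\psi$ of the $m$-subsets of $A$ consist of sites within $D$-distance $\eta$ of $i$. Then*
$$\Gamma\ge\psi(\Delta-m\eta)-4\eta .$$

*Proof.* Part 1 follows from $|q_{i'}-q_{j'}|\le1$ and the bound on the row sums of $e_A$.

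For part 2, choose for each leaf $a$ a pair $(U_a,b_a)$ attaining the maximum in the definition of $D_R$. The squares of these maxima have average at least $\varepsilon^2$. Group the leaves according to $U_a$, and according to a tree in which $a$ and $b_a$ are within distance $R$. There are at most $2^{r+1}$ groups. After possibly exchanging $i$ and $j$, we find $U$ and $Y\subseteq X$ such that
$$\frac1n\sum_{a\in Y}(q_i-q_j)^2(a,b_a)\ge2^{-r-1}\varepsilon^2,\qquad q_i(a,b_a)\ge\underline q\quad(a\in Y).$$

Replacing $q_{i'}-q_{j'}$ by $q_i-q_j$ changes $\Gamma$ by at most $4\eta$, and makes every term nonnegative. Keep only the pairs $(a,b_a)$ with $a\in Y$, and only the subsets $S$ described in the statement. For each such $S$,
$$\prod_{l\in S}q_l\ge q_i^m-\sum_{l\in S}|q_l-q_i| .$$
Summing over the retained pairs and dividing by $n$ gives at least $\Delta-m\eta$. ∎

## 5. The large-tree limit

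In this section all sites have the same rate matrix $Q$. For $\omega\in\{0,\dots,r-1\}^k\setminus\{0\}$, put
$$Y_\omega=\frac1{\sqrt n}\sum_{a\in X}\prod_{i=1}^kz_{\omega_i}(s^i_a).$$
The *support* of $\omega$ is $\{i:\omega_i\ne0\}$. The variables $Y_\omega$ are centred and uncorrelated, with variances
$$v_\omega=\frac1n\sum_{a,b}\exp\Big(\sum_i\Lambda_{\omega_i}d_i(a,b)\Big)\ge1 .$$
If the support has at least $m_0$ elements, then $v_\omega\le2$ by (3) and (5).

### 5.1. Gaussian limit

**Lemma 5.1 (Gaussian limit).** *Fix $k$, and let $n\to\infty$ along any sequence of phylogenies $T_1,\dots,T_k$. The variables $Y_\omega/\sqrt{v_\omega}$ whose supports have at least $m_0$ elements converge jointly to independent standard Gaussians. If all the $T_i$ are the same caterpillar, this holds for all $\omega\ne0$.*

*Proof.* We use the method of moments. The implicit constants in this proof may depend on $k$ and on the order $p$ of the moment. Write
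$$\mathbb E\prod_{u=1}^pY_{\omega^u}=n^{-p/2}\sum_{x\in X^p}F(x).$$
Apply Lemma 3.4 at each site, to the points whose index at that site is nonzero. If there is exactly one such point, the expectation is zero. We obtain
$$|F(x)|=O\Big(\sum_\phi\prod_uw(x_u,x_{\phi(u)})\Big),$$
with $\phi$ running over maps without fixed points. Here $w=\max_{i\le k}8^{-h_i}$ in general, and $w=\beta^{h/2}$ for a caterpillar. In both cases the row sums of $w$ are bounded. The part of a row sum that comes from leaves beyond distance $t$ in every tree is $o_t(1)$ as $t\to\infty$, uniformly in $n$.

Fix $t<t'$. Call $x$ *paired* if its points can be matched so that partners are within $t$ edges in some tree, and non-partners are more than $t'$ edges apart in every tree.

A map $\phi$ whose graph has $N$ components contributes $O(n^N)$. Each component has at least two vertices, so only perfect matchings can contribute at order $n^{p/2}$. For a perfect matching, the unpaired $x$ contribute $n^{p/2}(o_t(1)+O_{t'}(1/n))$. The same estimates apply to Wick's formula, written as a sum over matchings and over $x$ of products of pair expectations.

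Now let $x$ be paired. At each site, close every edge that has no endpoint within distance $t'/3$ of the points. This affects the law of their states only if an open path between two points uses such an edge, which has probability $O(\beta^{t'/3})$. For $t'>6$, different pairs are independent after this change. Hence $F(x)$ is the product of its pair expectations, up to an error $O(\beta^{t'/3})$.

There are $O_t(n^{p/2})$ paired configurations. Let $n$, then $t'$, then $t$ tend to infinity. The difference between the moment and Wick's formula tends to zero. ∎

### 5.2. Likelihood ratio

The *histogram* $H$ of an alignment counts its rows of each pattern in $[r]^k$. When a law is invariant under permutations of the rows, the alignment is a uniformly random arrangement given $H$. Likelihood ratios and total variation distances between two such laws can therefore be computed from $H$.

Put $\bar\pi=\pi^{\otimes k}$. Call a leaf *refreshed* if its pendant edge is closed at all $k$ sites. Given the open edges, the refreshed rows are independent with law $\bar\pi$, and independent of all other rows.

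**Lemma 5.2 (Smoothing).** *Let $N\sim\operatorname{Bin}(n',(1-\beta)^k)$, and let $H_N$ be multinomial with parameters $N$ and $\bar\pi$. For an integer vector $y$ with zero sum, the conditional total variation distance between $H_N+y$ and $H_N$, given $N$, has expectation at most $C^k\|y\|_1/\sqrt{n'}$.*

*Proof.* Fix $N$, and let $\mathbf e_x$ be the unit vector of a pattern $x$. The law of $H_N+\mathbf e_x$ has density $H\mapsto H_x/((N+1)\bar\pi_x)$ with respect to the law of $H_{N+1}$. By the Cauchy–Schwarz inequality, their distance is at most $\frac12((N+1)\bar\pi_x)^{-1/2}$.

The vector $y$ is a sum of $\|y\|_1/2$ differences $\mathbf e_x-\mathbf e_{x'}$. Use the triangle inequality, together with $\bar\pi_x\ge c^k$ and $\mathbb E(N+1)^{-1}\le1/(n'(1-\beta)^k)$. ∎

Let $P_n$ be the law of $\ell$ sites on one uniformly labelled caterpillar with all edge lengths $g$. Let $I_n$ be the law of an $n\times\ell$ array of independent entries with law $\pi$.

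**Lemma 5.3 (Likelihood ratio).** *Fix $\ell$. Under $P_n$, the variable $\log(dP_n/dI_n)$ converges in law to a variable $\Xi$ with $\mathbb E\,\Xi_+\le C\tau^\ell$.*

*Proof.* The vector $(Y_\omega)_{\omega\ne0}$ is an invertible linear function of $(H-n\bar\pi)/\sqrt n$. Under $I_n$, it converges to a standard Gaussian vector. Under $P_n$, by Lemma 5.1, it converges to a Gaussian vector with independent coordinates. A typical leaf of the caterpillar has two leaves at each graph distance $3,4,\dots$, so the limiting variances are
$$v_\omega=1+\frac{2x_\omega^3}{1-x_\omega},\qquad x_\omega=\exp\Big(g\sum_i\Lambda_{\omega_i}\Big)\le\beta .$$

Drop one coordinate of $H-n\bar\pi$, add an independent uniform point of the unit cube, and divide by $\sqrt n$. Under either law, the densities of the resulting vectors are tight. By Lemma 5.2, a translation by $y$ changes them by $O_\ell(\|y\|_1+n^{-1/2})$ in $L^1$. By the Kolmogorov–Riesz theorem they are relatively compact in $L^1$. Hence they converge in $L^1$ to the Gaussian densities.

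The ratio of the two densities is $dP_n/dI_n$. Its logarithm thus converges in law under $P_n$ to the log-likelihood ratio $\Xi$ of the two Gaussians. Finally,
$$\mathbb E\,\Xi=\frac12\sum_\omega(v_\omega-1-\log v_\omega)\le\frac14\sum_\omega(v_\omega-1)^2\le C\sum_\omega x_\omega^6\le C\tau^\ell,$$
and the negative part of a log-likelihood ratio has mean at most $1/e$. ∎

## 6. Proof of main theorems

**Proof of Theorem 1.** Run the exhaustive version with threshold $\Delta/2$ and
$$m=\lceil C_2K\rceil,\qquad L=\lceil(e/\underline q)^4\rceil\,m,$$
where $C_2$ is a large constant. It uses at most $2^rk^{L+2}$ statistics $W$. Apply Lemma 3.6 to all of them with
$$u=\log(2^rk^{L+2}/\delta)\le m\,e^{CK}.$$
Since $m\ge2m_0$, with probability at least $1-\delta$ every error is at most
$$u^{C_1}\big[(\underline q/e)^m+4^mn^{-\gamma/2}\big].$$

We have $\Delta\ge ce^{-2K}\underline q^{\,m}$. So the first term is at most $\Delta/100$ once $C_2$ is large. With $C_2$ fixed, we have $\log(1/\Delta)=O(RK)$. Now take the constant in the theorem so large that the second term is at most $\Delta/100$, that $(m+4)\eta\le\Delta/100$, and that $\ell\ge L+1$. Then $|\hat\Gamma-\Gamma|\le\Delta/10$ for every test.

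If $D(M_i,M_j)\le\eta$, Lemma 4.1(1) gives $\hat\Gamma<\Delta/2$ for all tests of $i$ against $j$. This proves part 1.

In the situation of part 2, the $\eta$-neighbourhoods of $i$ and $j$ are disjoint, because $\varepsilon>2\eta$. Order $i,j$ as in Lemma 4.1(2). Choose $i'$ and $A$ among the neighbours of $i$, and $j'$ among those of $j$. Then $\psi=1$, and $\hat\Gamma>\Delta/2$.

Each $\hat Z_S$ takes $O(nm)$ operations, which gives the running time. ∎

**Proof of Theorem 2.** In case 1, the graph of Theorem 1 is the disjoint union of the cliques on the classes.

In case 2, run the fast version with $m=\lceil C_2K'\rceil$ and threshold $\Delta'/2$, where $\Delta'=(\nu/2)^m\Delta$. For a large enough constant in the theorem,
$$\nu k\ge2m+2,\qquad |A|\ge(2e/\underline q)^4\,m\,\nu^{-2}.$$
If $i$ and $j$ are in different classes, choose $i'$ and $j'$ in their respective classes. Lemma 4.1(2) applies with $\eta=0$ and $\psi=(\nu/2)^m$, so $\Gamma\ge\Delta'$ for some test. If they are in the same class, then $\Gamma=0$ for every test.

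Apply Lemma 3.6 with $u=C\log(k/\delta)$. With probability at least $1-\delta$, every error is at most
$$u^{C_1}\Big[\nu^{-m_0}\Big(\frac{\nu\underline q}{2e}\Big)^m+4^mn^{-\gamma/2}\Big].$$
As before, this is at most $\Delta'/50$ when $C_2$ is large and $\log n\ge C(R+\log(1/\nu))K'$. So the graph is correct.

For each pair $(a,b)$, the sum over $S$ in (1) is an elementary symmetric polynomial in the numbers $\hat\sigma^l_a\hat\sigma^l_b$, $l\in A$. It can be computed in $O(km)$ operations. There are $n^2$ pairs and $O(k^4)$ tests. ∎

**Proof of Corollary 1.** The first statement follows from Lemma 3.8 and Theorem 2(1).

For the second, a tree has at most $(2n)^3$ TBR neighbours, itself included. An unlabelled binary tree has at most $2^n$ automorphisms. So the probability of a distance below $n/4$ is at most $(2n)^{3n/4}2^n/n!=\exp(-\Omega(n\log n))$. ∎

**Proof of Theorem 3.** *Upper bound.* Put $c_\omega=\exp(3g\sum_l\Lambda_{\omega_l})\le1$. For $i\ne j$ and an $\ell$-set $A\supseteq\{i,j\}$, let
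$$\mathcal U(i,j,A)=\sum_\omega c_\omega(Y_\omega^2-1).$$
The sum is over those $\omega$ whose support contains $i$ and $j$, lies in $A$, and has at least $m_0$ elements. Let $\Sigma=\sum c_\omega^2$, over the same range. For large $\ell$,
$$\Sigma\ge(\tau-1)^2\tau^{\ell-2}-(r\ell)^{m_0}\ge c\tau^\ell .$$
Join $i$ and $j$ if $\mathcal U(i,j,A)>\Sigma/4$ for some $A$.

Suppose that $i$ and $j$ are in different classes. We claim that $v_\omega\to1$ in probability over the labellings, for every $\omega$ in the sum. The diagonal pairs contribute exactly $1$ to $v_\omega$. By (3) and (5), pairs that are more than $t$ edges apart in all trees of the support contribute at most $2\cdot4^{-t}$. Each tree of the support has at most $2^tn$ pairs $a\ne b$ within $t$ edges. The support also contains a site $l$ from another class, whose tree is labelled independently. By (4), each of these pairs has $\mathbb E\beta^{h_l(a,b)}=O(n^{-2\gamma})$. Letting $n$ and then $t$ tend to infinity proves the claim.

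By Lemma 5.1, and Lemma 3.1 with $x=\Sigma/400$, the limiting probability that $\mathcal U(i,j,A)\ge\Sigma/4$ is at most $e^{-\Sigma/400}$.

Now suppose that $i$ and $j$ are in the same class, and let $A$ be that class. Lemma 3.7 gives $v_\omega-1\ge c_\omega/2$, so $\mathbb E\,\mathcal U\ge\Sigma/2$. Also $v_\omega\le2$. Pass to a subsequence on which the $v_\omega$ converge, and apply the same two lemmas. The limiting probability that $\mathcal U\le\Sigma/4$ is at most $e^{-\Sigma/400}$.

The sequence of initial phylogenies was arbitrary, and there are at most $k^\ell$ tests. Therefore
$$\limsup_n\operatorname{err}(n,\Theta,\ell)\le(\Theta\ell)^\ell\exp(-c\tau^\ell).$$
Since $\ell^*$ is of order $\log\log\Theta$, this is at most $\delta$ for $\ell\ge\ell^*+C_\delta$.

*Lower bound.* Let all the initial phylogenies be caterpillars with edge lengths $g$. The partition is uniform among
$$\mathcal N=\frac{(\Theta\ell)!}{(\ell!)^\Theta\,\Theta!}$$
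possibilities. For $\ell\ge2$ and large $\Theta$, we have $\log\mathcal N\ge\frac13\Theta\ell\log\Theta$.

Given the partition, let $\mathcal L$ be the density of the data with respect to independent entries of law $\pi$. It is a product of $\Theta$ independent copies of $dP_n/dI_n$. The reference law does not depend on the partition. Splitting according to whether $\mathcal L\ge\sqrt{\mathcal N}$, any estimator succeeds with probability at most
$$\mathbb P\big[\log\mathcal L\ge\tfrac12\log\mathcal N\big]+\mathcal N^{-1/2}.$$
By Lemma 5.3 and Markov's inequality, the upper limit of this expression is at most
$$\frac{C\tau^\ell}{\ell\log\Theta}+\mathcal N^{-1/2}.$$
The function $\tau^\ell/\ell$ is convex, so it suffices to check the endpoints $\ell=2$ and $\ell=\ell^*-C_\delta$. At both, the bound is at most $\delta$ when $C_\delta$ and then $\Theta$ are large. ∎

**Proof of Theorem 4.** Let $T$ be a uniformly labelled caterpillar with edge lengths $g$. Fix a stretch of $u=2\lceil C\varepsilon n\rceil$ consecutive leaves away from its ends. We may assume that $8\le u\le n/2$. Obtain $T'$ by reordering the labels in the stretch, listing those in odd positions first and those in even positions next.

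Consecutive leaves of the stretch are at distance $3g$ in $T$, and at least $5g$ in $T'$. By the spectral formula for $q^U$, this gives $D_R\ge cu/n\ge\varepsilon$.

Generate $k$ sites on the unlabelled caterpillar. The alignment in which some sites use $T'$ is obtained by permuting the entries of those columns within the stretch, before the labels are assigned. Both laws are invariant under row permutations, so it suffices to compare their histograms. These are $H_0+H_1$ and $H_0+H_1'$, where $H_0$ counts the rows outside the stretch.

In both alignments each row has law $\bar\pi$. By Lemma 3.2, the pattern indicators of rows $a$ and $b$ have covariance at most $\sum_i\beta^{h_i(a,b)}$. On caterpillars, the sum of these bounds over $b$ is at most $Ck$. So $H_1$ and $H_1'$ have the same mean, and each of their coordinates has variance at most $Cku$. Hence
$$\mathbb E\|H_1-H_1'\|_1\le Cr^k\sqrt{ku}.$$

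The refreshed leaves outside the stretch contribute a multinomial vector to $H_0$, and their number is independent of $(H_1,H_1')$. Condition on the open edges and on all other rows, and apply Lemma 5.2 with $n'\ge n/2$. The total variation distance is at most $C^k\sqrt{u/n}\le C^k\sqrt\varepsilon$, after enlarging $C$. This is at most $\varepsilon^{1/4}$ when $k\le c\log(1/\varepsilon)$. ∎

## 7. Concluding remarks

Several questions remain open.

- With $\Theta$ classes of equal size, the fast algorithm uses about $\Theta$ sites per class, whereas exhaustive search needs only order $\log\log\Theta$. We do not know whether this gap is inherent.
- Theorem 3 takes $n\to\infty$ before $\Theta\to\infty$. Theorem 2 gives the correct order for $\Theta$ up to $\exp(n^c)$, but we have not proved the sharp threshold in that range.
- Our upper bounds require separation at least $n^{-c}$ and rates bounded away from zero. They say nothing about trees that differ by a bounded number of moves. For such trees, Theorem 4 indicates that the sequence length must grow with $n$, and some mixtures are not identifiable at all [11]. Invariable sites and the dependence on $R$ are also not addressed by our lower bounds.
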